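# A Short Proof of a Corrected Convergence Theorem for the Split Feasibility Problem and the Fixed Point Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cholamjiak and Sunthrayuth proposed a self-adaptive Halpern-type method for the split feasibility problem and the fixed point problem of a sequence $\{T_n\}$ of Bregman relatively nonexpansive mappings in $p$-uniformly convex and uniformly smooth Banach spaces. We show that their strong convergence theorem is false as printed. Under their conditions on the parameters, and assuming that a common solution exists, we prove that its conclusion holds if and only if the iterates have a demiclosedness property. In particular, the theorem is true if every asymptotic fixed point of $T=\lim T_n$ is a fixed point. The proof consists of one recursive inequality and one weak compactness argument, with no division into cases.

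**Keywords:** Split feasibility problem; Bregman distance; Halpern iteration; Strong convergence; Fixed point

**Mathematics Subject Classification:** 47H09; 47H10; 47J25

## 1 Introduction

Throughout, $E_1$ and $E_2$ are real $p$-uniformly convex and uniformly smooth Banach spaces, $C\subset E_1$ and $Q\subset E_2$ are nonempty closed convex sets, and $A:E_1\to E_2$ is a bounded linear operator with adjoint $A^*$. The *split feasibility problem* of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C: Ax\in Q\}.$$

Schöpfer, Schuster and Louis [2] treated this problem in Banach spaces by means of Bregman projections. Shehu, Ogbuisi and Iyiola [3] added a fixed point constraint and a Halpern step, with step-sizes depending on $\|A\|$. Cholamjiak and Sunthrayuth [4] used step-sizes that avoid $\|A\|$, in the spirit of López et al. [5], and allowed a sequence of Bregman relatively nonexpansive mappings $T_n:C\to E_1$. In the notation of Section 2, their method starts from $u\in E_1$ and $u_1\in C$ and sets
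$$
\begin{cases}
x_n=\Pi_CJ^*\big(Ju_n-\lambda_nA^*J_p^{E_2}(I-P_Q)Au_n\big),\\[2pt]
u_{n+1}=\Pi_CJ^*\big[\alpha_nJu+(1-\alpha_n)\big(\beta_nJx_n+(1-\beta_n)JT_nx_n\big)\big].
\end{cases}\tag{1.1}
$$
Theorem 3.1 of [4] asserts that, if $(\{T_n\},T)$ satisfies the AKTT-condition and the parameters are chosen as in Section 3 below, both sequences converge strongly to the Bregman projection of $u$ onto the set of common solutions.

**That statement cannot be proved as printed:** Example 3.4 refutes it on the real line. In Case 1 of the proof in [4], a weak cluster point of $\{x_n\}$ is shown to be an asymptotic fixed point of $T$ and is then treated as an asymptotic fixed point of every $T_n$. This does not follow. We isolate the property needed at that step and prove that it is necessary and sufficient for the conclusion (Theorem 3.1). Our theorem therefore covers every instance in which the assertion of [4] is true. Corollary 3.2 is that assertion with the single added hypothesis $\widehat F(T)=F(T)$.

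The closest earlier arguments, besides [3, 4], are those of Nilsrakoo and Saejung [6] and of Aoyama, Kimura and Kohsaka [7] for Halpern iterations without the split constraint. The proofs in [4, 7] first bound the iterates, then estimate the Halpern step by a subgradient inequality and the Mann step by uniform convexity of the dual. They finish with two cases, using the lemmas of Maingé [8] and Xu [9]. The lemma of Saejung and Yotkaew [10] packages such a case analysis into one statement.

The proof below uses none of these steps, nor the uniform continuity of the duality mappings. We regard $u_{n+1}$ as the minimizer of a weighted sum of three Bregman distances, and we keep the minimum value in the estimate. This value, together with the split residual at the same point $u_{n+1}$, controls everything needed to pass to a weak limit.

The ingredients are known. Lemma 2.2 is a form of the three-point inequality of Chen and Teboulle [11]. The estimate for the first line of (1.1) follows [2, 4]. Our demiclosedness property is a version, along the iterates, of condition (Z) in [7]. Measuring residuals against $\alpha_n$ in order to avoid cases is a device we recall from the Hilbert space literature on self-adaptive methods, and we do not claim it. What we offer is the short way of combining these ingredients, together with the correction.

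## 2 Preliminaries

Let $1/p+1/q=1$. For $E=E_1$ or $E_2$, the duality mapping $J_p^E:E\to E^*$ is the derivative of $\frac1p\|\cdot\|^p$, and
$$\langle J_p^Ex,x\rangle=\|x\|^p=\|J_p^Ex\|^q.$$
The space $E$ is reflexive and strictly convex, and $J_p^E$ is a bijection whose inverse is the duality mapping $J_q^{E^*}$ (see [12]). We abbreviate $J=J_p^{E_1}$ and $J^*=J^{-1}$, and write $\rightharpoonup$ for weak convergence.

Since $E_1^*$ is $q$-uniformly smooth, there is a constant $\kappa_q>0$ such that
$$\|\zeta-\xi\|^q\le\|\zeta\|^q-q\langle\xi,J^*\zeta\rangle+\kappa_q\|\xi\|^q,\qquad \zeta,\xi\in E_1^*\tag{2.1}$$
(Xu [13]). This is the constant that appears in the step-size rule.

The *Bregman distance* on $E_1$ is
$$D_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle Jx,y-x\rangle\ge0 .$$
The function $D_p(x,\cdot)$ is continuous, strictly convex and coercive. Hence it is weakly lower semicontinuous and has a unique minimizer $\Pi_Kx$ on each nonempty closed convex set $K$. The metric projection $P_Q$ satisfies the usual optimality condition
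$$\langle J_p^{E_2}(y-P_Qy),P_Qy-w\rangle\ge0,\qquad y\in E_2,\ w\in Q.\tag{2.2}$$

For $T:C\to E_1$, let $F(T)$ be its set of fixed points. Let $\widehat F(T)$ be its set of *asymptotic fixed points*, that is, of weak limits of sequences $\{y_k\}\subset C$ with $y_k-Ty_k\to0$. The mapping $T$ is *Bregman relatively nonexpansive* if $\widehat F(T)=F(T)\ne\emptyset$ and
$$D_p(Tx,y)\le D_p(x,y),\qquad x\in C,\ y\in F(T).\tag{2.3}$$

Following [4, 14], we say that $(\{T_n\},T)$ satisfies the *AKTT-condition* if $T_n\to T$ pointwise on $C$, $F(T)=\bigcap_nF(T_n)$, and
$$\sum_{n=1}^\infty\sup_{y\in B}\|JT_{n+1}y-JT_ny\|<\infty\quad\text{for every bounded }B\subset C.$$

**Lemma 2.1.** *Put $\tau=\kappa_q^{1-p}/p$. For $x,y\in E_1$ and $\xi\in E_1^*$,*
$$D_p\big(J^*(Jx-\xi),y\big)\le D_p(x,y)-\langle\xi,x-y\rangle+\tfrac{\kappa_q}{q}\|\xi\|^q,\tag{2.4}$$
$$\tau\|x-y\|^p\le D_p(x,y).\tag{2.5}$$

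*Proof.* The left side of (2.4) equals $\frac1q\|Jx-\xi\|^q-\langle Jx-\xi,y\rangle+\frac1p\|y\|^p$, so (2.4) follows from (2.1) with $\zeta=Jx$. In particular the right side of (2.4) is nonnegative, and the choice $\xi=\kappa_q^{1-p}J(x-y)$ gives (2.5). □

**Lemma 2.2.** *Let $w_1,\dots,w_k\in E_1$, and let $t_1,\dots,t_k\ge0$ have sum $1$. Put $h=\sum_it_iD_p(w_i,\cdot)$ and $w=\Pi_CJ^*\big(\sum_it_iJw_i\big)$. Then*
$$D_p(w,y)\le h(y)-h(w),\qquad y\in C.$$
*In particular, $D_p(\Pi_Cx,y)\le D_p(x,y)$ for $x\in E_1$ and $y\in C$.*

*Proof.* Let $\xi=\sum_it_iJw_i$. Both $h$ and $D_p(J^*\xi,\cdot)$ differ from $\frac1p\|\cdot\|^p-\langle\xi,\cdot\rangle$ by constants. Thus $w$ minimizes $h$ on $C$, and the derivative of $h$ at $w$ in the direction $y-w$ is nonnegative:
$$0\le\langle Jw-\xi,y-w\rangle=h(y)-h(w)-D_p(w,y).$$
The last assertion is the case $k=1$. □

Finally, we note the known fact that (2.3) makes $F(T)$ closed and convex. Indeed,
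$$F(T)=\{y\in C: D_p(Tx,y)\le D_p(x,y)\text{ for all }x\in C\},$$
where the inclusion $\supset$ follows by taking $x=y$ and using (2.5). Each inequality on the right is affine and continuous in $y$.

## 3 Main Results

**Theorem 3.1.** *Let $E_1,E_2,C,Q,A$ be as in Section 1. Let $T_n:C\to E_1$, $n\ge1$, be Bregman relatively nonexpansive, with $\Omega:=\bigcap_nF(T_n)\cap\Gamma\ne\emptyset$. Let $\{x_n\}$ and $\{u_n\}$ be generated by (1.1), where $\alpha_n,\beta_n\in(0,1)$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $0<a\le\beta_n\le b<1$.

*Write $r_n=(I-P_Q)Au_n$ and $g_n=A^*J_p^{E_2}r_n$. Assume that, for some fixed $\epsilon>0$,*
$$\epsilon<\lambda_n<\left(\frac{q\|r_n\|^p}{\kappa_q\|g_n\|^q}-\epsilon\right)^{\frac1{q-1}}\quad\text{whenever }r_n\ne0,\tag{3.1}$$
*with $\lambda_n\ge0$ arbitrary otherwise. Then the following are equivalent:*

(i) *$\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_\Omega u$;*

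(ii) *whenever a subsequence satisfies $x_{n_k}\rightharpoonup v$ and $x_{n_k}-T_{n_k}x_{n_k}\to0$, we have $v\in\bigcap_nF(T_n)$.*

*Proof.* The set $\Omega$ is closed and convex, so $z=\Pi_\Omega u$ exists. If (i) holds, every weak cluster point of $\{x_n\}$ equals $z$, and (ii) follows. Conversely, assume (ii), and put
$$d_n=D_p(x_n,z),\qquad m=D_p(u,z)=\min_{y\in\Omega}D_p(u,y),\qquad c=\epsilon^2\kappa_q/q.$$

**The recursive inequality.** Since $Az\in Q$, (2.2) gives
$$\langle g_n,u_n-z\rangle=\|r_n\|^p+\langle J_p^{E_2}r_n,P_QAu_n-Az\rangle\ge\|r_n\|^p.\tag{3.2}$$
In particular $g_n\neq0$ when $r_n\ne0$, so the quotient in (3.1) is defined. By Lemma 2.2 with $k=1$, (2.4), (3.2) and (3.1),
$$d_n\le D_p(u_n,z)-\lambda_n\Big(\|r_n\|^p-\tfrac{\kappa_q}{q}\lambda_n^{q-1}\|g_n\|^q\Big)\le D_p(u_n,z)-c\|g_n\|^q.\tag{3.3}$$
This also holds when $r_n=0$, because then $g_n=0$.

Next apply Lemma 2.2 to the second line of (1.1), with
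$$h_n(y)=\alpha_nD_p(u,y)+(1-\alpha_n)\big[\beta_nD_p(x_n,y)+(1-\beta_n)D_p(T_nx_n,y)\big].$$
By (2.3) we have $h_n(z)\le(1-\alpha_n)d_n+\alpha_nm$, and so
$$D_p(u_{n+1},z)\le(1-\alpha_n)d_n+\alpha_nm-h_n(u_{n+1}).\tag{3.4}$$
Combining this with (3.3) at the index $n+1$, we obtain
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_nm-R_n,\qquad R_n:=h_n(u_{n+1})+c\|g_{n+1}\|^q.\tag{3.5}$$

**The compactness argument.** Fix $\eta>0$. We claim that
$$R_n\ge\alpha_n(m-\eta)\quad\text{for all large }n.\tag{3.6}$$
Suppose instead that $R_n<\alpha_n(m-\eta)$ along a subsequence, to which we restrict $n$. Each of the four nonnegative terms of $R_n$ is then less than $\alpha_n(m-\eta)$. The first term gives
$$D_p(u,u_{n+1})<m-\eta,$$
and the other three give, by (C1), (C2) and (2.5),
$$x_n-u_{n+1}\to0,\qquad T_nx_n-u_{n+1}\to0,\qquad g_{n+1}\to0.$$

By (2.5) these points $u_{n+1}$ are bounded. Hence $r_{n+1}\to0$ by (3.2), and after passing to a further subsequence, $u_{n+1}\rightharpoonup v\in C$. Now $P_QAu_{n+1}=Au_{n+1}-r_{n+1}\rightharpoonup Av$, so $Av\in Q$. Also $x_n\rightharpoonup v$ and $x_n-T_nx_n\to0$, so $v\in\bigcap_jF(T_j)$ by (ii). Thus $v\in\Omega$, and weak lower semicontinuity yields
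$$m\le D_p(u,v)\le m-\eta.$$
This contradiction proves (3.6).

**Conclusion.** By (3.5) and (3.6), there is $n_0$ such that
$$d_{n+1}-\eta\le(1-\alpha_n)(d_n-\eta),\qquad n\ge n_0.$$
Since $\prod_{n\ge n_0}(1-\alpha_n)=0$ by (C1), we get $\limsup_nd_n\le\eta$. As $\eta$ was arbitrary, $d_n\to0$, and then $D_p(u_{n+1},z)\to0$ by (3.4). By (2.5), $x_n\to z$ and $u_n\to z$. □

We now deduce the corrected form of [4, Theorem 3.1]. The boundedness of $\{\lambda_n\}$, which is assumed there, is not needed.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $(\{T_n\},T)$ satisfies the AKTT-condition and that $\widehat F(T)=F(T)$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_\Omega u$.*

*Proof.* By (2.5),
$$\tau\|x-y\|^p\le D_p(x,y)+D_p(y,x)=\langle Jx-Jy,x-y\rangle,$$
so $\tau\|x-y\|^{p-1}\le\|Jx-Jy\|$. Thus, for a bounded set $B\subset C$, $y\in B$ and $l>n$,
$$\tau\|T_ny-T_ly\|^{p-1}\le\sum_{j\ge n}\sup_{w\in B}\|JT_{j+1}w-JT_jw\|.$$
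Letting $l\to\infty$ shows that $T_n\to T$ uniformly on $B$. A subsequence as in (ii) is bounded, so it satisfies $x_{n_k}-Tx_{n_k}\to0$. Therefore $v\in\widehat F(T)=F(T)=\bigcap_nF(T_n)$, and Theorem 3.1 applies. □

In Hilbert spaces we have $p=q=2$, $J=I$ and $D_2(x,y)=\frac12\|x-y\|^2$, and we may take $\kappa_2=1$. Corollary 3.2 then reads as follows.

**Corollary 3.3.** *Let $E_1,E_2$ be real Hilbert spaces. Let $T_n:C\to E_1$ be quasi-nonexpansive with $\widehat F(T_n)=F(T_n)$, and suppose that $\Omega\ne\emptyset$. Assume that $(\{T_n\},T)$ satisfies the AKTT-condition and that $\widehat F(T)=F(T)$. For $u\in E_1$ and $u_1\in C$, set $r_n=(I-P_Q)Au_n$ and*
$$x_n=P_C(u_n-\lambda_nA^*r_n),\qquad u_{n+1}=P_C\big(\alpha_nu+(1-\alpha_n)(\beta_nx_n+(1-\beta_n)T_nx_n)\big).$$
*Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy (C1) and (C2), and that for some $\epsilon>0$ we have $\epsilon<\lambda_n<2\|r_n\|^2/\|A^*r_n\|^2-\epsilon$ whenever $r_n\ne0$. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_\Omega u$.*

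The hypothesis $\widehat F(T)=F(T)$ is automatic when all the $T_n$ coincide. In general it cannot be omitted from either corollary.

**Example 3.4.** Let $E_1=E_2=C=Q=\mathbb R$, $p=2$ and $A=I$. Take $\alpha_n=1/(n+1)$, $\beta_n=1/2$, $\lambda_n=1$ and $u=u_1=2$, and define
$$Tx=\begin{cases}1,&x>1,\\0,&x\le1,\end{cases}\qquad T_n=(1-\alpha_n)T.$$
Then $|T_nx|\le(1-\alpha_n)|x|$, so $|x-T_nx|\ge\alpha_n|x|$. Hence each $T_n$ is Bregman relatively nonexpansive, with $\widehat F(T_n)=F(T_n)=\{0\}$. Moreover $T_n\to T$, $F(T)=\{0\}$, and
$$\sum_n\sup_{x\in\mathbb R}|T_{n+1}x-T_nx|=\sum_n(\alpha_n-\alpha_{n+1})=\tfrac12 .$$
Since $r_n=0$ for every $n$, the step-sizes are admissible and $x_n=u_n$. All the hypotheses of Theorem 3.1 and Corollary 3.2 of [4] therefore hold, with $\Omega=\{0\}$.

However, $x_1=2$, and $x_n>1$ implies
$$x_{n+1}=2\alpha_n+(1-\alpha_n)\frac{x_n+1-\alpha_n}{2}>2\alpha_n+(1-\alpha_n)^2>1.$$
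Thus $x_n>1$ for all $n$, and $\{x_n\}$ does not converge to $\Pi_\Omega u=0$. Here $1\in\widehat F(T)\setminus F(T)$.
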